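# The Value of Misinformation and Disinformation Against Followers Who Adapt

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader can distort the messages exchanged by two followers in a finite discounted stochastic game. The followers know how messages are distorted and adapt. We fix the leader's policy, assume positive transition probabilities, and work near a strict equilibrium of the game with perfect communication. Under a nondegeneracy condition, we prove that garbling each link always moves the leader's value in one direction if and only if his reward is a multiple of each follower's reward, up to a potential term, on the actions they can be led to take.

We then separate misinformation, meaning memoryless noise, from disinformation, meaning a budget $B$ of targeted alterations. Against a team, for almost every reward and channel, additional misinformation has finite marginal value and disinformation is worth $O(\sqrt B)$. The exponent is sharp. In generic games where messages matter, a leader who is misaligned on the actions in use gains order $B^\gamma$ or more, for any given $\gamma>1/2$, on an open set of almost perfect channels. For an open set of non-team games and channels, his gain over his worst equilibrium does not vanish as $B\to0$.

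## 1 Introduction

Units that operate apart depend on relayed reports. A commander who can jam an enemy's link, or harden one of his own, must decide whether doing so will help and how much it is worth. Two things complicate the decision. Units that know a link is unreliable weigh each report against what they have already seen. And an operator who listens to the link can wait for the moment at which one lost message changes a decision.

Chang, Keblis, Li, Iakovou and White (2019) formulated this problem as a partially observable stochastic game with a leader and two followers. Holding the followers' policies fixed, they expanded the leader's value as a power series in the error probabilities. Intuition says that errors between allies hurt the leader and errors between adversaries help him. They confirmed this for small errors in a neighborhood of the cooperative and zero-sum cases, and asked for necessary and sufficient conditions. They set aside changes in the followers' policies, and they represented misinformation and disinformation by the same noise.

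Here the followers re-optimize with perfect memory, and the two kinds of distortion are distinguished. We allow errors to depend on the whole state, and we allow messages that are recognizably corrupted.

**Related Literature.** Garbling cannot help a single decision maker (Blackwell 1953; White and Harrington 1980), a team (Lehrer et al. 2010), or a player in a zero-sum game (Pęski 2008). It can help in other games (Bassan et al. 2003; Bertschinger et al. 2014) and under suboptimal policies (Ortiz et al. 2013). Hogeboom-Burr and Yüksel (2021) prove that static team and zero-sum values are continuous in the information structure, and give a discontinuous general-sum example. Chang et al. (2015) exhibit discontinuities in a leader–follower game. Kraske et al. (2026) compare stationary and history-dependent perturbations of the observations of a fixed policy.

In static problems, a third party's preference for information is governed by convexity of his payoff in the decision maker's belief (Kamenica and Gentzkow 2011; see also Whitmeyer 2022). Many reward functions meet that condition. We show that control of the dynamics reduces them to one family, the potential-based transformations of Ng et al. (1999). Skalse et al. (2022) prove a related rigidity result for rankings of all policies.

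Three ideas in our proofs come from elsewhere. Persistence of strict equilibria under small private noise is in the spirit of Mailath and Morris (2002). Our lower bound views the Bayesian filter as a system of contractions, as Blackwell (1957) did, and uses the overlap mechanism of blenders (Bonatti and Díaz 1996). Our last theorem is an unraveling argument in the tradition of Rubinstein (1989) and Weinstein and Yildiz (2007).

The contributions are as follows. Except for Theorem 3, they assume positive transitions and almost perfect communication around a strict equilibrium.

1. For nondegenerate games, we give a necessary and sufficient condition for the intuition to hold under all garblings (Theorem 1). The same condition characterizes continuity of the leader's value.
2. For generic games in which messages matter in at least two situations, misalignment on the actions in use already defeats the intuition for memoryless noise. It also gives disinformation infinite marginal value on open sets of channels, with growth arbitrarily close to $\sqrt B$ (Theorem 2).
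3. Against a team, at any noise level and for almost every reward and channel, $\sqrt B$ is an upper bound and misinformation has finite marginal value (Theorem 3).
4. If the followers' decisions are complements over time, in a sense we specify, the value of disinformation need not vanish with its budget (Theorem 4).

Section 2 gives the model and Section 3 the results. Sections 4 and 5 discuss their meaning and limits. Proofs are in the Appendix.

## 2 The Game Setup

### 2.1 Model Assumptions

The state $s=(s^L_1,s^L_2,s^F)$ lies in a finite product set $S$. Follower $i$ observes $(s^L_i,s^F)$ and receives a report of $s^L_j$, where $j=3-i$. The states sharing one value of $(s^L_i,s^F)$ form a *cell* of follower $i$. Each follower remembers his own observations and actions, and observes nothing else.

The leader's zero-memory policy is fixed. We absorb it into the transition law $P(s'|s,c)$ and the rewards $r^k(s,c)$, where $k\in\{L,1,2\}$ and $c=(c_1,c_2)$ ranges over a finite set of joint actions. The initial law is $P_0$ and the discount factor is $\beta\in(0,1)$. The followers are a *team* if $r^1=r^2$.

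Let $\delta=(\delta_1,\delta_2)$ be the pure stationary profile used under perfect communication. Let $P_\delta$ be its transition matrix and $V^k$ its value to agent $k$. Define
$$G^k(s,c)=r^k(s,c)+\beta\sum_{s'}P(s'|s,c)V^k(s')-V^k(s).$$
Then $G^k(s,\delta(s))=0$. Whatever the followers know and do, the expected discounted reward of agent $k$ telescopes to
$$v^k=P_0\cdot V^k+E\sum_{t\ge0}\beta^tG^k(s(t),c(t)).\tag{1}$$
Except in Theorem 3, we assume the following.

**(A1)** All entries of $P_0$ and $P$ are at least some $p>0$.

**(A2)** The profile $\delta$ is a strict equilibrium: $G^i(s,c_i,\delta_j(s))<0$ for $c_i\ne\delta_i(s)$. For a team, $\delta$ is the unique optimal policy, so $G^i(s,c)<0$ for all $c\neq\delta(s)$.

On a cell $C$ of follower $i$, let $g^k_a$ be the vector $(G^k(s,a,\delta_j(s)))_{s\in C}$, where $a$ is an action of $i$. A *best reply* to a belief $\mu$ on $C$ maximizes $\mu\cdot g^i_a$. An action is *plausible* in $C$ if it is a best reply to some belief. It is *used* in $C$ if it equals $\delta_i(s)$ for some $s\in C$.

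Let $X$ be the set of pairs $(s,c)$ in which each $c_i$ is plausible in follower $i$'s cell of $s$. Define $X_0\subseteq X$ likewise with used actions. If each follower has two actions, as in the examples of Chang et al. (2019), then $X_0=X$.

A *pivot* of follower $i$ consists of a cell $C$, a full-support belief $\mu$ on it, and actions $a,b$ that are the only best replies to $\mu$ and satisfy $g^i_a\ne g^i_b$. Put
$$d^k=g^k_a-g^k_b,\qquad \Delta(s,s')=P(s'|s,a,\delta_j(s))-P(s'|s,b,\delta_j(s))\quad(s\in C).$$
Since $\mu\cdot d^i=0$, the vector $d^i$ has entries of both signs. Also, $\delta_i$ is not constant on $C$.

Let $N=(I-\beta P_\delta)^{-1}$ and $h_u=\Delta N1_u$. The vector $h_u$ measures how the choice between $a$ and $b$ affects later visits to $u$. We write $\circ$ and $/$ for entrywise products and quotients. A pivot is *regular* if the following hold.

- **(R1)** $h_u\notin\mathbb Rd^i$ for every $u\in S$.
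- **(R2)** For some distinct $u,u'\in C$ with $d^i(u)d^i(u')\neq0$, the matrix $[P(s'|s,\delta_i(u),\delta_j(s))]_{s,s'\in\{u,u'\}}$ is nonsingular.
- **(R3)** For any two members $\pi,\pi'$ of the list $P_0,\ (P_\delta(\cdot|s))_{s\in S}$, the belief proportional to $\mu\circ\pi'/\pi$ has a unique best reply.

**Proposition 1.** *For Lebesgue-almost every game, and for almost every team game, the following hold for each $\delta$ satisfying (A2). Every plausible action is the unique best reply to some belief. Every cell on which $\delta_i$ is not constant has a regular pivot.*

### 2.2 Model Formulation

Messages to follower $i$ lie in a finite alphabet containing $S^L_j$. A message in $S^L_j$ is *clear*. Together with his cell it *names* a state, and it is *true* if it names the actual state. Any other message is *garbled*.

A *scheme* $Q$ draws the two messages independently at each epoch. The law $Q^i_t$ of the message to $i$ may depend on the states so far and on his earlier messages. The followers know $Q$. Its *level* is the supremum of the conditional probabilities that a message is not true.

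A *channel* is a memoryless scheme $Q^i(z|s)$. It is *clear* if it sends only clear messages. The error model of Chang et al. (2019) is a clear channel. For channels, $\|Q-Q'\|$ is the largest total variation distance between corresponding rows. Open sets and measure refer to the polytope of channels with given alphabets.

We call $Q'$ a *garbling of $Q$ on link $i$* if the two agree on link $j$, and follower $i$ can generate his $Q'$-messages by randomizing on his present and past observations under $Q$. The expected discounted number of messages that must be altered to produce $Q'$ is measured by
$$\operatorname{dist}(Q,Q')=\sup_\sigma E_{\sigma,Q'}\sum_{t,i}\beta^t\,\mathrm{TV}(Q^i_t,Q'^i_t),$$
where $\sigma$ ranges over policy profiles. Coupling the schemes until their first discrepancy gives
$$|v^k(\sigma,Q)-v^k(\sigma,Q')|\le\frac{2\|r^k\|_\infty}{1-\beta}\operatorname{dist}(Q,Q').\tag{2}$$

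A policy is *trusting* if it plays $\delta_i(s)$ whenever the current message names $s$. It may do anything after a garbled message.

**Proposition 2.** *There is $\epsilon_0>0$ such that the following hold, uniformly over schemes of level $\epsilon\le\epsilon_0$.*

(a) *Suppose follower $j$ is trusting and follower $i$ has posterior $\mu$. If $i$ plays $a$ and continues optimally, his expected discounted sum of $G^i$ is $\mu\cdot g^i_a+O(\epsilon)$. Each of his best responses is trusting and takes only plausible actions.*

(b) *A Nash equilibrium in trusting policies exists.*

(c) *Every optimal profile of a team is trusting.*

A *response* to $Q$ is an optimal profile if the followers are a team, and a trusting equilibrium otherwise. A *selection* chooses one response for each scheme, and $w(Q)$ denotes the leader's resulting value. We write $W(Q)$ for his value under the least favorable response.

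Misinformation replaces a channel $Q$ by another channel. Disinformation replaces it by a scheme, and its value with budget $B$ is
$$U(Q,B)=\sup\{W(Q')-W(Q):\ \operatorname{dist}(Q,Q')\le B,\ Q'\text{ of level at most }\epsilon_0\}.$$

## 3 Value of Distorted Information

### 3.1 The Impact of Reward Structures

The leader is *aligned* with follower $i$ on $X$ if $G^L=\lambda_iG^i$ on $X$ for some real $\lambda_i$. Equivalently, for some function $\Phi$ on $S$,
$$r^L(s,c)=\lambda_ir^i(s,c)+\Phi(s)-\beta\sum_{s'}P(s'|s,c)\Phi(s'),\qquad(s,c)\in X.$$
Alignment on $X_0$ is defined in the same way. Given $\delta$, either condition can be checked in polynomial time by linear programming.

**Theorem 1.** *Suppose that every plausible action is the unique best reply to some belief, and that each follower has a pivot with $\Delta\ne0$. The following are equivalent.*

(a) *There are a selection and signs $\chi_1,\chi_2\in\{\pm1\}$ such that, among schemes of sufficiently small level, $\chi_iw(Q')\le\chi_iw(Q)$ whenever $Q'$ is a garbling of $Q$ on link $i$.*

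(b) *There is a selection for which $w$ is continuous with respect to $\operatorname{dist}$ on schemes of sufficiently small level.*

(c) *The leader is aligned with both followers on $X$.*

*Under (c), the possible signs are exactly those with $\chi_i\lambda_i\ge0$. One selection is then both monotone and Lipschitz, and for a team every selection is.*

The sign $\chi_i=1$ describes an ally and $\chi_i=-1$ an adversary. Unless the leader is indifferent to all plausible behavior, the followers' own game on $X$ must be equivalent to a common-interest or a zero-sum game.

The proof uses a pivot as a balance. Wherever a follower is indifferent, the leader must be indifferent too, or an arbitrarily small garbling makes his value jump either way. Because the pivot affects the next state, any later mistake can be placed on one side of the balance. The two agents must therefore price all mistakes at a single exchange rate.

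The condition $\Delta\ne0$ cannot be dropped. If transitions ignore actions, a team's problem separates over epochs and values of $s^F$. A leader who multiplies the team's reward by any positive function of $s^F$ then has a monotone value.

### 3.2 Misinformation Versus Disinformation

Theorem 1 allows distortions that depend on the history. We next show that memoryless noise is enough to expose misalignment on $X_0$, and we quantify what targeting can achieve.

**Theorem 2.** *Suppose that follower 1 has regular pivots in two different cells, and that the leader is not aligned with him on $X_0$. Let $Q_0$ be any clear channel of sufficiently small level, and let $\varrho>0$.*

(a) *Within $\varrho$ of $Q_0$ there are channels $Q_1,Q_2,Q_3$, each a garbling of its predecessor on link 1, such that $w(Q_1)<w(Q_2)>w(Q_3)$ for every selection.*

(b) *For every $\gamma>1/2$ there are finite alphabets and a nonempty open set $\mathcal O$ of channels within $\varrho$ of $Q_0$ with the following property. For each $Q\in\mathcal O$ there is $\alpha>0$ such that*
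$$U(Q,B)\ge\alpha B^\gamma\quad\text{for all small }B.$$
*The gain is achieved by garbling the message at a single history.*

Part (b) rests on histories that have probability about $x$ and leave the follower within about $x$ of indifference. Reversing his decision there costs about $x^2$ and is worth about $x$. The work lies in showing that such histories exist at every scale, for every channel in an open set.

Against a team, the exponent cannot be improved.

**Theorem 3.** *Fix any $P_0$, $P$, $\beta$ and finite alphabets. For almost every team reward and almost every channel $Q$, and for every $r^L$, there is $K$ such that:*

(a) *every response to a channel $Q'$ with the same alphabets gives the leader a value within $K\|Q'-Q\|$ of $W(Q)$;*

(b) *every response to any scheme $Q'$ gives him a value within $K\sqrt{\operatorname{dist}(Q,Q')}$ of $W(Q)$.*

Combining these results with Proposition 1 gives a dichotomy.

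**Corollary 1.** *Consider team games with two actions per follower in which $\delta_1$ is nonconstant on at least two cells. For almost every such game and every $r^L$, one of the following holds.*

(i) *The leader is aligned with the team. Among schemes of level at most $\epsilon_0$, the value $W$ is monotone under garbling and $U(Q,B)=O(B)$.*

(ii) *The leader is not aligned, and $W$ fails to be monotone among channels arbitrarily close to perfect. For each $\gamma>1/2$, a positive-measure set of such channels satisfies Theorem 3(a) and*
$$\alpha B^\gamma\le U(Q,B)\le K\sqrt B\quad\text{for small }B.$$

At higher noise, infinite marginal value occurs even for the binary channel of Chang et al. (2019).

**Example 1.** The state is a bit $s^L_2$, initially uniform, that flips with probability $0.1$ at each epoch. Follower 2 only reports it, with error probability $0.3$. The team earns 1 when follower 1 guesses the bit. The leader receives minus the team's reward, plus a bonus $\lambda>0$ whenever the guess is 1.

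The log-odds of the bit evolve by $x\mapsto f(x)\pm\ell$, where $\ell=\log(7/3)$ and $f(x)=\log\frac{9e^x+1}{e^x+9}$. Here $f$ is odd, $0<f'\le4/5$, and $f(2\ell)=\log(45/13)>\ell$. The images of $[-2\ell,2\ell]$ under the two maps therefore cover $[0,2\ell]$ and $[-2\ell,0]$.

Pulling back from 0 gives, for each $n$, a word of $n$ messages that ends in 0 and maps some point of $[-2\ell,2\ell]$ to 0. Precede it by a fixed run of zeros that takes the log-odds below $-2\ell$. The resulting history $(H,0)$ has negative log-odds of size $O((4/5)^n)$.

After $H$, let the leader change a 1 into a 0 with probability $\tau=K(4/5)^n$. For $K$ and $n$ large, this reverses the guess at $(H,0)$. It lowers the log-odds at no history, and it cannot raise the team's value. If $t$ is the epoch concerned, the leader gains at least $\lambda\beta^t\Pr(H)(0.3-O(\tau))$ at a cost of at most $\beta^t\Pr(H)\tau$. The ratio is unbounded, however small $\lambda$ is.

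### 3.3 Followers Who Are Not a Team

Suppose each follower $i$ has a regular pivot $(C_i,\mu_i,a_i,b_i)$, with associated vectors $d^k_i$ and $h_{i,u}$. The number $J^k_i=\mu_i\cdot d^k_i$ is the effect on agent $k$ of how follower $i$ breaks his tie. Choose distinct states $u_1\notin C_2$ and $u_2\notin C_1$, and put
$$\Gamma_i=(\mu_i\cdot h_{i,u_j})J^i_j,\qquad \Lambda=(P_0N)(u_1)J^L_1+\operatorname{sgn}(\Gamma_1)(P_0N)(u_2)J^L_2.$$
The number $\Gamma_i$ measures how later tie-breaking by $j$ affects the incentives of $i$. It is zero for a team.

**Theorem 4.** *Suppose $\Gamma_1\Gamma_2>0$ and $\Lambda\ne0$. For every small $\eta>0$ there is a nonempty open set of channels of level $O(\eta)$ on which*
$$U(Q,B)\ge\tfrac12\beta|\Lambda|\eta\quad\text{for every }B>0.$$

By (1), the entire effect of such a channel on the leader is $O(\eta)$. An arbitrarily small budget thus buys a gain of the same order.

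The hypotheses hold on a nonempty open set of games. By (R1) we may choose $\mu_i$ with $\mu_i\cdot h_{i,u_j}\neq0$. The numbers $J^i_j$ and $J^L_i$ can then be set freely, because they depend on advantages that enter neither (A2) nor the definition of a pivot.

## 4 Discussion

The neighborhood of valid reward structures found by Chang et al. (2019) is consistent with Theorem 1. Under their channels at small noise, every message is clear and is trusted, so no follower is ever close to indifference. Theorem 2(a) shows how much depends on this. One recognizably corrupted symbol, of arbitrarily small probability, is enough to defeat the intuition.

For investment, the results distinguish three situations.

- A leader aligned with a team obtains at most linear returns from targeting.
- A misaligned leader can obtain nearly square-root returns against a team, so a bound on the value per altered message need not exist.
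- Against followers who are not a team, a commitment to jam a little in the remote future can determine the equilibrium played today.

The large returns require ambiguity in the baseline channel. At a clear channel of small level, all trusting profiles behave alike, and (2) gives $U(Q,B)=O(B)$.

## 5 Conclusions and Future Research Directions

Near perfect communication, in nondegenerate games with adapting followers, the intuitive value of distortion is equivalent to exact alignment of rewards. Without alignment, targeted and random errors can have values of different orders. Against teams, the critical exponent is $1/2$.

The results have limits. The leader's operational policy is fixed, and we do not treat mixed or non-strict baseline equilibria. When $X_0\ne X$, Theorem 2 says nothing about misalignment confined to $X\setminus X_0$. Its alphabets grow as $\gamma$ decreases to $1/2$, and we do not determine the exponent for a given alphabet. Whether the sign condition of Theorem 4 can be removed is also open.

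## Appendix A: Technical Appendices

**PROOF OF PROPOSITION 1.** There are finitely many $\delta$. For fixed $P$ and $\delta$, the map from $r^i$ to $V^i$ and the values $G^i(s,c)$, $c\ne\delta(s)$, is a linear bijection. We may therefore treat these values as coordinates independent of $P$. On a cell with at least two states, almost everywhere, the differences $g^i_a-g^i_b$ have no zero entries and no three of the vectors $g^i_a$ are collinear.

Adding a constant to every entry of $g^i_a$ shifts $\max_\mu\min_{b\ne a}\mu\cdot(g^i_a-g^i_b)$ by that constant. So this number is almost never zero, which proves the first claim.

If $\delta_i$ is nonconstant on $C$, two best-reply regions share a facet that meets the interior of the simplex. A generic point of the facet is a pivot. We check regularity.

- For (R1), $N1_u$ is nonconstant because it has a strict maximum at $u$. One of the two rows defining $\Delta(s,\cdot)$ does not enter $P_\delta$. Hence $h_u\ne0$ for almost every $P$, and then $h_u\notin\mathbb Rd^i$ for almost every $G^i$.
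- Condition (R2) excludes the zeros of a nonzero polynomial.
- For (R3), almost everywhere $(\pi'/\pi)\circ(g^i_{a'}-g^i_{b'})\notin\mathbb Rd^i$ for all $a'\ne b'$. A generic point of the facet then avoids all the resulting ties. ∎

**PROOF OF PROPOSITION 2.** (a) Given the past, the current state and the message to $i$, the message to $j$ is true with probability at least $1-\epsilon$. When it is true, $G^i\le0$, with equality if $i$ also receives a true message and trusts it. So the current epoch contributes $\mu\cdot g^i_a+O(\epsilon)$, and an optimal continuation contributes $O(\epsilon)$.

By (A1), a named state has posterior probability $1-O(\epsilon)$, so (A2) makes trusting strictly optimal. By compactness, an implausible action falls short of the best reply by a fixed amount at every belief.

(b) Pure trusting policies form a compact metric space in the product topology, and payoffs are continuous. Such a game has a mixed equilibrium (Glicksberg 1952). By (a), it is an equilibrium of the unrestricted game.

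(c) It suffices to consider a pure optimal profile. Let $T$ be the first epoch at which, given the full history before the state is drawn, some follower would disobey some true message. Modify the profile to trust all clear messages. Nothing changes before $T$.

Let $g=\min_{c\ne\delta(s)}|G^1(s,c)|$. From $T$ on, the original profile has conditional expected discounted advantage at most $-gp(1-\epsilon)^2$. The modified profile has at least $-O(\epsilon)$. Hence $T=\infty$ almost surely. ∎

**PROOF OF THEOREM 1.**

*Step 1: (c) implies (a) and (b).* This step does not use the nondegeneracy hypotheses. Let $\Pi_i$ be the set of trusting policies that take only plausible actions. For any profile that takes only plausible actions, (1) gives
$$v^L-P_0\cdot V^L=\lambda_i(v^i-P_0\cdot V^i).$$
If some $\lambda_i=0$, then $w$ is constant.

Suppose $\lambda_1\lambda_2>0$. Select a maximizer of $v^1$ on $\Pi_1\times\Pi_2$. By Proposition 2 it is a response, and for a team every response is such a maximizer.

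Let $Q'$ be a garbling of $Q$ on link $i$. Under $Q$, follower $i$ can simulate the policy selected for $Q'$, while $j$ keeps his. Replacing the simulation by a best response returns to $\Pi_i$ without lowering $v^i$. So the selected $v^i$ is at least as large under $Q$ as under $Q'$.

Suppose $\lambda_1\lambda_2<0$. Then the game on plausible policies is strictly competitive. Let $\sigma,\sigma'$ be responses to $Q,Q'$. The same simulation gives
$$v^i(\sigma,Q)\ge v^i(\sigma'_i,\sigma_j,Q')\ge v^i(\sigma',Q').$$

In both cases (a) holds whenever $\chi_i\lambda_i\ge0$. The selected $v^i$ is a maximum or a max–min over sets that do not depend on the scheme, so it is Lipschitz by (2).

To see that the signs are forced, take $s,s'$ in one cell with $\delta_i(s)\ne\delta_i(s')$. At epoch 0, change the true message naming $s$ into one naming $s'$ with small probability. This changes $w$ by a negative multiple of $\lambda_i$.

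*Step 2: a disputed tie.* Suppose the leader is not aligned with follower 1. Take a pivot $(C,\mu,a,b)$ of that follower and states $s_0\in C$, $s_1$ with $\Delta(s_0,s_1)\ne0$. We use schemes in which all messages are true except at epochs 0 and 2. Let $\ell^k$ denote the expectation of $G^k$ at epoch 2 given $(s(0),s(1))=(s_0,s_1)$.

If $d^L\notin\mathbb Rd^1$, leave epoch 2 undistorted, so that $\ell^k=0$.

Otherwise $d^L=\lambda d^1$, and some $(u,c)\in X$ has $G^L(u,c)\neq\lambda G^1(u,c)$. When $(s(0),s(1))=(s_0,s_1)$, replace the epoch-2 message to follower $i$ by a garbled symbol "?" with probability $x_i(s(2))$. Here $x_i$ is supported on his cell of $u$. His posterior after "?" is proportional to $\pi\circ x_i$, where $\pi=P_\delta(\cdot|s_1)$.

Since $c_i$ is the unique best reply to some belief, Proposition 2 provides an open set of arbitrarily small vectors $(x_1,x_2)$ for which each follower must answer "?" with $c_i$. On that set, $\ell^L-\lambda\ell^1$ is a polynomial in $(x_1,x_2)$. At $x_1=x_2=1_u$ the polynomial equals $\pi(u)(G^L-\lambda G^1)(u,c)\ne0$. We can therefore choose small vectors with $\ell^L\ne\lambda\ell^1$.

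In either case, if follower 1 plays $a$ instead of $b$ at epoch 0, agent $k$ gains, state by state,
$$D^k=d^k+\beta^2\Delta(s_0,s_1)\ell^k1_{s_0}.$$
There is a full-support belief $\mu'$ near $\mu$ with
$$\mu'\cdot D^1=0\ne\mu'\cdot D^L.$$
In the first case this follows from linear independence. In the second, $D^L-\lambda D^1$ is a nonzero multiple of $1_{s_0}$.

*Step 3: crossing the tie.* At epoch 0, replace the message to follower 1 by "?" with probability $\nu(s)/P_0(s)$ for $s\in C$. Let $\eta$ be small and $\nu$ near $\eta\mu'$. He answers with $a$ or $b$ according to the sign of $\nu\cdot D^1$. When this is nonzero, every selection gives
$$w=(\text{an affine function of }\nu)+\mathbf 1[\nu\cdot D^1>0]\;\nu\cdot D^L.$$

Choose positive vectors $e_\pm$ with $\pm e_\pm\cdot D^1>0$. For small $t>0$, let $\nu_n=\eta\mu'-t^ne_+$ for even $n$ and $\nu_n=\eta\mu'-t^ne_-$ for odd $n$. This sequence increases to $\eta\mu'$, and $\nu_n\cdot D^1$ alternates in sign.

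Each resulting scheme is a garbling of its predecessor, and the schemes converge. The even and odd values of $w$ have limits that differ by $\eta\mu'\cdot D^L\neq0$. The level can be made arbitrarily small, so (a) and (b) both fail. ∎

**PROOF OF THEOREM 2.**

*Step 1: a clear base channel.* Fix a pivot and a clear channel $Q$. Let $g^k_a[Q](s)$ be the expected discounted sum of $G^k$ from state $s\in C$ when follower 1 first plays $a$ and all other play is trusting. Put $d^k[Q]=g^k_a[Q]-g^k_b[Q]$. These are rational functions without poles on the convex set of clear channels.

We claim that, for one of the two pivots, $d^L[Q]$ and $d^1[Q]$ are linearly independent on a dense set. Otherwise all their $2\times2$ minors vanish identically, for both pivots. At the perfect channel we then have $d^L=\lambda d^1$, where $\lambda$ may depend on the pivot.

Let $(u,c)\in X_0$. There is a deterministic clear channel that is perfect except at $u$, where it induces trusting followers to play $c$. The identity of rational functions applies to this channel even though its level is large.

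Under this channel, the discounted number of visits to $u$, as a function of the starting state, is a positive multiple of $N1_u$. This is because the chain agrees with $P_\delta$ until it reaches $u$. Thus, if $u\notin C$ or $c_2=\delta_2(u)$, there is $t>0$ with
$$d^k[Q]=d^k+tG^k(u,c)h_u\qquad(k=L,1).$$
By (R1), dependence of these two vectors forces $G^L(u,c)=\lambda G^1(u,c)$.

Taking $c_2=\delta_2(u)$ and $c_1\ne\delta_1(u)$ shows that both pivots have the same $\lambda$. Every $u$ lies outside one of the two cells. So the leader is aligned on $X_0$, a contradiction.

Perturb $Q_0$ so that $D^L=d^L[Q_0]$ and $D^1=d^1[Q_0]$ are independent. Take $u,u'$ from (R2). For $s,s'\in C$, let $M(s,s')$ be the transition probability when follower 1 plays $\delta_1(u)$ and follower 2 trusts his message. Put $\rho(s)=M(u',s)/M(u,s)$.

At small level, (R2) gives $\kappa:=\rho(u')-\rho(u)\ne0$ and $\rho\circ D^1\notin\mathbb RD^1$. We can therefore choose $\mu'$ near $\mu$ with
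$$\mu'\cdot D^1=0,\qquad J:=\mu'\cdot D^L\ne0,\qquad J':=\mu'\cdot(\rho\circ D^1)\neq0.$$
By Proposition 2, only $a$ and $b$ can be optimal at beliefs near $\mu'$. Relabel them so that $J>0$.

*Step 2: estimates near the base.* From now on follower 2 receives only clear messages. A response is then simply an optimal policy of follower 1 against a trusting follower 2.

Consider a channel within $O(\eta)$ of $Q_0$. By coupling, every trusting plan of follower 1 that starts with action $a'$ gives agent $k$ the payoff vector $g^k_{a'}[Q_0]+O(\eta)$.

For an unnormalized belief $\nu$ on $C$, let $\phi(\nu)$ be follower 1's optimal value after $a$ minus his optimal value after $b$. Each value is a supremum of linear forms of the kind just described. Therefore $\phi$ is positively homogeneous, and
$$\phi(\nu')-\phi(\nu)=(\nu'-\nu)\cdot D^1+O(\eta\|\nu'-\nu\|).\tag{3}$$
Also, $\phi$ depends continuously on the channel.

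*Step 3: part (a).* Let $R(s,s')$ be the probability under $Q_0$ that follower 1's message names $s'$ in state $s\in C$. The matrix $R$ is close to the identity, so $e^0=R^{-1}(\mu'/P_0)$ is positive. For $e$ near $e^0$, replace each message naming $s'\in C$ by "?" with probability $\eta e(s')$.

Up to $O(\eta^2)$, the leader's value depends only on the answer to the first "?". At an epoch $t\ge1$, the prior is close to $P_\delta(\cdot|s)$, where $s$ is the state named last. By (R3), the answer then depends only on $s$. At epoch 0, the answer is determined for small $\eta$ by the sign of $\nu\cdot D^1$, where $\nu=P_0\circ Re$. Hence, when that sign is nonzero,
$$w=W(Q_0)+\eta\big[(\text{a linear function of }e)+\mathbf 1[\nu\cdot D^1>0]\,\nu\cdot D^L\big]+O(\eta^2).$$
As in the proof of Theorem 1, choose $e_1\le e_2\le e_3$ close to $e^0$ with signs $-,+,-$. Taking $\eta$ small proves (a).

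*Step 4: the channels for part (b).* We first choose $\eta$ small and then $\theta\le\eta$ small. Implied constants depend on neither.

Represent beliefs on $C$ by nonnegative vectors $\xi$ with $\xi(u)=1$. Write $x=\xi(u')$, and let $\xi^\perp$ denote the remaining coordinates. Define
$$\mathcal B=\{\xi:x\le6\theta,\ \|\xi^\perp\|\le\theta^4\},\qquad \mathcal I=\{\xi:2\theta\le x\le3\theta,\ \xi^\perp=0\}.$$
At beliefs in $\mathcal B$, follower 1 plays $\delta_1(u)$. His prediction, given that the next state is in $C$, is $F(\xi)=\xi M/(\xi M)(u)$. With $f=F(1_u)$,
$$\partial_xF(1_u)=f\circ(\rho-\rho(u)).$$

Let $m=\lceil20/(|\kappa|\theta)\rceil$ and $x_z=5\theta z/m$. We add the following garbled symbols, sent only in $C$, and scale down the clear messages to make room.

- Symbols $z=1,\dots,m$ have probability $\eta/m$ at $u$, probability $\eta x_z/(mf(u'))$ at $u'$, and zero elsewhere.
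- Two starting symbols have probability $\eta/m$ at $u$ and are otherwise sent only at $u'$. Their probabilities at $u'$ are chosen so that the epoch-0 posterior has $x=\theta$ and $x=4\theta$, respectively.
- The symbol "?" has probability $\eta e(s)$, where $e=(\mu'+tD^1)/F(\xi^*)$ and $\xi^*$ is the midpoint of $\mathcal I$.

Put $\psi(\xi)=\phi(e\circ F(\xi))$. By (3), $\psi(\xi^*)=t\|D^1\|_2^2+O(\eta)$. By continuity, we can choose $t=O(\eta)$ with $\psi(\xi^*)=0$. Call the resulting channel $\bar Q$. It is within $O(\eta)$ of $Q_0$.

Let $T_z\xi$ be the posterior after symbol $z$. Call two distinct points of $\mathcal B$ a *flat pair* if $\|\xi'^\perp-\xi^\perp\|\le\theta|x'-x|$. Differentiating $F$ and using (3), we obtain, for $\xi\in\mathcal B$ and for flat pairs,
$$x(T_z\xi)=x_z(1+\kappa x+O(\theta^2)),\tag{4}$$
$$x(T_z\xi')-x(T_z\xi)=x_z(\kappa+O(\theta))(x'-x),\tag{5}$$
$$\psi(\xi')-\psi(\xi)=(J'+O(\eta))(x'-x).\tag{6}$$
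The constant in (6) is $\sum_s\mu'(s)(\rho(s)-\rho(u))D^1(s)=J'$.

Under $\bar Q$ we have $(T_z\xi)^\perp=0$. So each $T_z$ maps $\mathcal B$ into itself and preserves flat pairs. By (6), $\psi$ has opposite signs at the ends of $\mathcal I$. These facts, and (4)–(6), persist on a sufficiently small neighborhood $\mathcal O$ of $\bar Q$, with $F$, $e$, $\psi$ and $T_z$ now computed from the perturbed channel. Fix $Q\in\mathcal O$.

*Step 5: histories with small margins.* For a word $\mathbf z=z_1\cdots z_n$, let $\psi_{\mathbf z}(\xi)=\psi(T_{z_n}\cdots T_{z_1}\xi)$. By (5) and (6), the difference quotient of $\psi_{\mathbf z}$ on flat pairs is nonzero, has constant sign, and is $O((6|\kappa|\theta)^n)$.

We claim that for every $n$, some word of length $n$ has a zero $\zeta$ of $\psi_{\mathbf z}$ in $\mathcal I$. This holds for $n=0$.

Given $\mathbf z$ and $\zeta$, choose $z$ with $x_z$ nearest to $x(\zeta)(1-\frac52\kappa\theta)$. The rounding error is at most $|\kappa|\theta^2/8$. By (4), $T_z$ sends the two ends of $\mathcal I$ to opposite sides of $\zeta$ in the $x$ coordinate, each at distance at least $|\kappa|\theta^2/2$. Their other coordinates are at most $\theta^4$, so both images form flat pairs with $\zeta$. Hence $\psi_{z\mathbf z}$ changes sign on $\mathcal I$, and the claim follows.

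The two starting posteriors also form flat pairs with $\zeta$ and lie on opposite sides of it. One starting symbol followed by $\mathbf z$ therefore gives a history $H$ whose posterior $\xi$ satisfies
$$0<-\psi(\xi)=O((6|\kappa|\theta)^n).$$
Every response plays $\delta_1(u)$ along $H$ and answers a subsequent "?" with $b$.

Under a response, $H$ has probability at least $(p\eta/2m)^{n+1}$. Under any profile, its observations have probability at most $(2\eta/m)^{n+1}$.

*Step 6: the alteration.* Choose $s^+\in C$ with $d^1(s^+)>0$. Immediately after $H$, replace the message naming $s^+$ by "?" with probability $\tau$. Call this scheme $Q'$.

The likelihood of "?" becomes $\eta e+\tau q$, where $q$ is close to $1_{s^+}$. By (3), the margin in favor of $a$ is now at least $\eta\psi(\xi)+\alpha_0\tau$ for a constant $\alpha_0>0$. Take $\tau=K(6|\kappa|\theta)^n$ with $K$ a large constant. For large $n$, the posterior is still near $\mu'$ and the answer becomes $a$.

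The play along $H$ is unchanged. At every other history that branches off $H$, the posterior and the future channel are unchanged, so the optimal continuations are the same. This includes the message naming $s^+$, whose likelihood is merely multiplied by $1-\tau$.

Up to a factor bounded above and below, Step 2 therefore gives
$$W(Q')-W(Q)=\beta^{n+1}\Pr(H)\big[\eta(J+O(\eta))+O(\tau)\big].$$
Also $\operatorname{dist}(Q,Q')\le\tau(2\eta/m)^{n+1}$.

Since $m$ is of order $1/\theta$, the gain is at least a constant times $(\alpha_1\theta)^n$, and the cost is at most a constant times $(\alpha_2\theta^2)^n$. The positive numbers $\alpha_1,\alpha_2$ do not depend on $\theta$.

As $\gamma>1/2$, we may choose $\theta$ with $\alpha_2\theta^2<1$ and $(\alpha_2\theta^2)^\gamma\le\alpha_1\theta$. Given a small $B$, take the least $n$ for which the cost bound is at most $B$. The gain is then at least $\alpha B^\gamma$. ∎

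**PROOF OF THEOREM 3.** Let $v(\sigma,Q,r)$ be the value of profile $\sigma$ under reward $r$, and let $\mathcal V(Q,r)=\max_\sigma v(\sigma,Q,r)$.

The epoch-$t$ term of $v$ is linear in $r$ and involves a product of $2t+2$ channel kernels. For bounded $r$, its second derivatives in $(Q,r)$ are $O((t+1)^2\beta^t)$, uniformly in $\sigma$. Hence, locally, $\mathcal V$ plus a fixed quadratic function is convex.

Alexandrov's theorem states that a convex function on an open convex subset of $\mathbb R^n$ has a second-order Taylor expansion at almost every point (Evans and Gariepy 1992, Section 6.4). So for almost every $(Q,r)$ there is a linear form $\ell$ such that, near that point,
$$\mathcal V(Q',r')=\mathcal V(Q,r)+\ell(Q'-Q,r'-r)+O(\|Q'-Q\|^2+\|r'-r\|^2).$$
Put $w_0=\ell(0,r^L)$.

If $\sigma$ is optimal at $(Q',r)$, then for small $t$ of either sign,
$$t\,v(\sigma,Q',r^L)\le\mathcal V(Q',r+tr^L)-\mathcal V(Q',r)=tw_0+O(t^2+\|Q'-Q\|^2).$$
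Taking $Q'=Q$ and $t\to0$ shows that $w_0=W(Q)$. Taking $t=\pm\|Q'-Q\|$ gives (a).

Now let $\sigma$ be optimal for a scheme $Q'$ with $\operatorname{dist}(Q,Q')\le B$. By (2), $v(\sigma,Q,r)\ge\mathcal V(Q,r)-O(B)$. Hence
$$t\,v(\sigma,Q,r^L)\le\mathcal V(Q,r+tr^L)-\mathcal V(Q,r)+O(B)=tw_0+O(t^2+B).$$
Take $t=\pm\sqrt B$ and apply (2) once more to obtain (b). Large distances are covered by boundedness of the values. ∎

**PROOF OF THEOREM 4.** Write $d_i=d^i_i$. Let $\bar Q$ send true messages, except that in state $s\in C_i$ follower $i$ receives "?" with probability
$$\eta\,\frac{\mu_i(s)+\eta t_id_i(s)}{P_\delta(s|u_i)}.$$
The constants $t_i$ are chosen below. Let $Q$ be any channel with the same alphabets and $\|Q-\bar Q\|<\eta^3$.

Call a history of follower $i$ *critical* if it ends with a message naming $u_i$ followed by "?" in $C_i$. His posterior there is $\mu_i+O(\eta)$, so he plays $a_i$ or $b_i$. If "?" arrives in $C_i$ at epoch 0, or after a message naming another state, then (R3) and Proposition 2 fix his action.

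For $y\in\{\pm1\}^2$, say that he *follows $y$* at a critical history if he plays $a_i$ when $y_i=1$ and $b_i$ when $y_i=-1$.

*Step 1: forcing the remote future.* Choose $s_i\in C_i$ with $y_id_i(s_i)>0$. Define $Q^{y,n}$ as follows. From epoch $n$ on, whenever follower $i$'s preceding message named $u_i$, replace a message naming $s_i$ by "?" with probability $\eta^{3/2}$. Then $\operatorname{dist}(Q,Q^{y,n})=O(\beta^n)$.

The alteration moves the critical posterior toward $s_i$ by order $\sqrt\eta$. This dominates the $O(\eta)$ error in Proposition 2. So in every response, both followers follow $y$ from epoch $n$ on.

*Step 2: earlier margins.* Consider a critical history of $i$ at an epoch $t<n$, and suppose $j$ follows $y$ at all later epochs. We claim that the advantage of $a_i$ over $b_i$ is
$$\eta\Big[t_i\|d_i\|_2^2+\omega_i+\tfrac12\beta^2\Gamma_iy_j\Big]+O(\eta^{3/2}),\tag{7}$$
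where $\omega_i$ does not depend on the history, $n$, $y$, $t_1$ or $t_2$.

With conditional probability $1-O(\eta^3)$, the previous state was $u_i$ and both messages there were true, because $u_i\notin C_j$. So the posterior is proportional to $\mu_i+\eta t_id_i+O(\eta^2)$. This gives the first term.

In (1), all other contributions require a further untrue message. Paths with two or more such messages contribute $O(\eta^2)$ after discounting, as do the errors introduced by $Q-\bar Q$. It remains to consider a single further "?". Up to a total error of $O(\eta^{3/2})$, we may evaluate it with all other play equal to $\delta$ and with likelihood $\eta\mu_l/P_\delta(\cdot|u_l)$, where $l$ is the recipient.

If it reaches $i$, then by Proposition 2 it contributes $\max_a\nu\cdot g^i_a+O(\eta\|\nu\|)$, where $\nu$ is the probability-weighted posterior. This maximum is Lipschitz in $\nu$. The total is therefore $\eta$ times a constant, up to the stated error.

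If it reaches $j$ at a noncritical history, his action is fixed, and the total is again $\eta$ times a constant.

A history of $j$ on such a path cannot be critical at epoch $t$, since $u_i\ne u_j$. It cannot be critical at $t+1$, since $u_j\notin C_i$. At $t'\ge t+2$ it is critical exactly when $s(t'-1)=u_j$. Given that event, the part of the expected $G^i$ that depends on $y_j$ is $\eta y_jJ^i_j/2$. The choice of $a_i$ over $b_i$ changes the discounted frequency of these events by
$$\sum_{t'\ge t+2}\beta^{t'-t}(\mu_i\Delta_iP_\delta^{\,t'-t-2})(u_j)=\beta^2\mu_i\cdot h_{i,u_j}.$$
This proves (7).

*Step 3: unraveling.* Choose $t_i=-\omega_i/\|d_i\|_2^2$, and let $y^*=(1,\operatorname{sgn}\Gamma_1)$. Since $\Gamma_1\Gamma_2>0$, both $y=y^*$ and $y=-y^*$ satisfy $\operatorname{sgn}(\Gamma_iy_j)=y_i$ for $i=1,2$. For either choice and small $\eta$, backward induction using (7) shows that every response to $Q^{y,n}$ follows $y$ at all epochs.

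The same expansion in single untrue messages gives the leader's value at every such response, for $y=\pm y^*$:
$$P_0\cdot V^L+\eta\big[\omega_L\pm\tfrac12\beta\Lambda\big]+O(\eta^{3/2}).$$
Here $\omega_L$ does not depend on $y$ or $n$, and the error is uniform in $n$.

Take responses to the schemes with the unfavorable sign, and let $n\to\infty$. By compactness and (2), a subsequence converges to a trusting equilibrium under $Q$, and the leader's values converge. Hence
$$W(Q)\le P_0\cdot V^L+\eta\big[\omega_L-\tfrac12\beta|\Lambda|\big]+O(\eta^{3/2}).$$
Given $B>0$, the scheme with the favorable sign is within budget for large $n$. It raises $W$ by at least $\beta|\Lambda|\eta-O(\eta^{3/2})$. ∎
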